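\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newcommand{\cA}{{\cal A}}
\newcommand{\one}{{\bf 1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\Do}{\,{\rm do}\;}

\title{\Large\textbf{A phase flip can fake the effectiveness of a drug\\
in a two-qubit model of noncompliance}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a randomized trial with binary advice, treatment and outcome, the average
effect of a drug obeys eight lower bounds due to Balke and Pearl, provided that
the latent factors are classical and the advice acts on health only through the
treatment. Janzing and Beth showed that with quantum latent factors four of these
bounds can certify an effect of about $13\%$ when the true effect is zero, while
the other four survive.

We give a short proof of their theorem. In our two-qubit toy model the drug is
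the phase flip that completes a remote state preparation. The patient's body
therefore ends up in one of only three states, and the faked effect is
$45\%-10\%-20\%=15\%$. No correlation functions or analyzer angles are needed.
The surviving bounds follow, in the full $C^*$-algebraic setting, from the
classical argument of Robins and Manski, which drops one nonnegative term from a
sum.
\end{abstract}

\section{The problem of bounding the effect of a drug\\ when patients do not comply}

A doctor can randomize the advice to take a drug, but the patients decide whether
to follow it. Whatever makes a patient refuse may also affect his chance of
recovery. The data of such a trial therefore do not determine, in general, what
would happen if everybody were treated. They only confine it to an interval.

We use the notation of \cite{Pearl,JB}. The advice is $Z$, the treatment actually
taken is $X$, and the outcome is $Y$. The values $z_1,x_1,y_1$ stand for
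``advised to take the drug'', ``took it'' and ``recovered'', and $z_0,x_0,y_0$ for
their opposites. The trial reveals the probabilities $P(y_i,x_k|z_j)$. Writing
$P(y_i|\Do x_l)$ for the probability of $y_i$ when $x_l$ is imposed on all
patients, one wants to know the average causal effect
\[
ACE:=P(y_1|\Do x_1)-P(y_1|\Do x_0)\,.
\]
Robins \cite{Robins} and Manski \cite{Manski} found the ``natural bound''
\begin{equation}\label{nat}
ACE\geq P(y_1|z_1)-P(y_1|z_0)-P(y_1,x_0|z_1)-P(y_0,x_1|z_0)\,,
\end{equation}
and Balke and Pearl \cite{BP} extended it to a list of eight lower bounds.

Janzing and Beth \cite{JB} determined which of the eight remain true when the
latent factors are quantum. They prove four of them by a chain of operator
inequalities. To refute the other four, they start from the polarization
correlations of a singlet and solve a system of conditions on four analyzer
angles. The result is a model with $ACE=0$ in which the bound equals
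$(5/\sqrt2-3)/4\approx0.134$.

Later treatments also evaluate the bound on two pairs of observables. Chaves et
al.\ \cite{Chaves} give an example with value about $0.16$. Wang and Zhang
\cite{WZ} obtain $0.134$ from eight explicit projectors. Gachechiladze, Miklin and
Chaves \cite{GMC} expand the bound in correlation functions. Their simplest choice
of angles gives $(\sqrt2-1)/4\approx0.104$ for a maximally entangled pair, and by
optimizing the state and the angles they reach $3-2\sqrt2\approx0.172$. They also
obtain the four surviving bounds for all non-signaling correlations, by linear
programming.

Our aim is a simpler proof, and we do not improve on the largest known violation.
Instead of computing correlations between two measurements, we follow the state
of the patient's body. Remote state preparation \cite{Pati,Lo,Bennett} makes this
state obvious, so that only three overlaps with one fixed vector have to be
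computed. It was remarked in \cite{GMC,Agresti} that this protocol has the same
causal structure as a trial with noncompliance. Here we use it to carry out the
proof.

\section{The two families of instrumental inequalities}

Suppose that a classical latent variable $U$, independent of $Z$, explains the
trial in the sense that
\[
P(y,x|z)=\sum_u P(y|x,u)P(x|z,u)P(u)\,,\qquad
P(y|\Do x)=\sum_u P(y|x,u)P(u)\,.
\]
Then the following bounds hold \cite{BP}. As in \cite{JB}, whose numbering we
keep, we call them instrumental inequalities. Inequalities $1,2,5,6$ are
\begin{equation}\label{first}
ACE\geq P(y_1,x_1|z_j)+P(y_0,x_0|z_{j'})-1
\end{equation}
for $(j,j')=(1,0),(0,1),(1,1),(0,0)$. Inequalities $3,4,7,8$ are
\begin{equation}\label{second}
ACE\geq P(y_i,x_i|z_j)-P(X\neq Y|z_j)-P(y_i|z_{1-j})
\end{equation}
for $(i,j)=(1,0),(1,1),(0,1),(0,0)$, where
$P(X\neq Y|z_j):=P(y_0,x_1|z_j)+P(y_1,x_0|z_j)$.

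The natural bound (\ref{nat}) needs no separate treatment. It is inequality 1,
because
\[
P(y_1|z_1)-P(y_1,x_0|z_1)=P(y_1,x_1|z_1)\,,\qquad
P(y_1|z_0)+P(y_0,x_1|z_0)=1-P(y_0,x_0|z_0)\,.
\]
Exchanging $y_0$ and $y_1$ reverses the sign of $ACE$ and turns each lower bound
into an upper bound.\footnote{This is also the rule stated in \cite{JB}. The
natural upper bound and the third and fourth upper bounds are printed there with
sign errors. We always mean the bounds that the rule produces.}

\section{Quantum models of the trial}

We work in the setting of \cite{JB}. A {\it model} consists of a state $\rho$ on a
unital $C^*$-algebra $\cA$, which represents the latent factors, and of the
following data. All maps are completely positive maps from $\cA$ to itself.

\begin{enumerate}
\item Unital maps $G_0,G_1$ represent the two kinds of advice.
\item Maps $D_0,D_1$ whose sum is unital represent the two decisions.
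\item Unital maps $E_0,E_1$ represent the evolution without and with the drug.
\item An element $m$ with $0\leq m\leq\one$ represents recovery. We put $n_1:=m$
and $n_0:=\one-m$.
\end{enumerate}

In the trial the treatment follows the decision. Under an intervention the
decision is ignored. Thus
\begin{align}
P(y_i,x_k|z_j)&:=\rho\big(G_jD_kE_k(n_i)\big)\,,\label{obs}\\
P(y_i|\Do x_l)&:=\sum_{k=0,1}\rho\big(G_jD_kE_l(n_i)\big)\,.\label{int}
\end{align}
The last requirement on a model is that the sum (\ref{int}) does not depend on
$j$. This {\it exclusion condition} says that the advice does not change the
recovery rate once the treatment is fixed. By unitality,
$P(y_0|\Do x_l)+P(y_1|\Do x_l)=1$.

The exclusion condition constrains only averages, and a convincing counterexample
should keep the advice away from the body altogether. We call a model {\it local}
if $\cA$ is a tensor product of two matrix algebras, ``mind'' and ``body'', such
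that $G_j,D_k$ act only on the mind and $E_l,m$ only on the body. The example in
\cite{JB} is local, and ours will be too. The next two sections prove the result
of \cite{JB}, with $3/20$ in place of the smaller constant $(5/\sqrt2-3)/4$.

\medskip
\noindent{\bf Theorem.}
{\it
\begin{enumerate}
\item[(a)] For each of the inequalities $3,4,7,8$ there is a local model on two
maximally entangled qubits in which $ACE=0$ and the right hand side of the
inequality equals $3/20$. The corresponding upper bounds fail in the same way.
\item[(b)] Every model, local or not, satisfies the inequalities $1,2,5,6$ and the
corresponding upper bounds. In particular it satisfies the natural bounds.
\end{enumerate}}

\section{Violation of four inequalities\\ by remote state preparation}
\label{violation}

Let $\ket{\pm}:=(\ket0\pm\ket1)/\sqrt2$. The Hadamard gate $H$ sends
$\ket0,\ket1$ to $\ket+,\ket-$. The phase flip $\sigma:={\rm diag}(1,-1)$
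exchanges $\ket+$ and $\ket-$, and fixes $\ket0$ and $\ket1$ up to sign.

Mind and body are one qubit each and start in the state
$\ket\psi:=(\ket0\ket0+\ket1\ket1)/\sqrt2$. The advice $z_1$ applies $H$ to the
mind, and $z_0$ does nothing. The decision is the result of measuring the mind in
the basis $\ket0,\ket1$. The drug applies $\sigma$ to the body. The patient
recovers if a final measurement finds the body in the state
\[
\ket b:=\big(3\ket1-\ket0\big)/\sqrt{10}\,.
\]
Formally, $\rho(a)=\bra\psi a\ket\psi$ and $m=\one\otimes\ket b\bra b$, and
$G_j,D_k,E_l$ are the maps $a\mapsto KaK$ with $K=H^j\otimes\one$,
$\ket k\bra k\otimes\one$ and $\one\otimes\sigma^l$, respectively.

Since
\[
(H\otimes\one)\ket\psi=\big(\ket0\ket++\ket1\ket-\big)/\sqrt2\,,
\]
under either advice $z_j$ the decision $x_k$ has probability $1/2$ and leaves the
body in the state $H^j\ket k$.

If the treatment $x_l$ is imposed, the body ends up in an equal mixture of the two
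orthonormal vectors $\sigma^lH^j\ket k$, $k=0,1$. The recovery probability is then
$1/2$ for all $j$ and $l$. So the exclusion condition holds and $ACE=0$.

In the trial, the drug is taken exactly when $k=1$. Under $z_0$ it changes
nothing, and the body stays in the state $\ket k$. Under $z_1$ it turns $\ket-$
into $\ket+$, so the body ends up in $\ket+$ {\it whatever the patient decides}.
Hence only three final states occur:
\[
\begin{array}{c|c|c|c}
\mbox{advice}&\mbox{decision}&\mbox{final state }\ket v&
\mbox{recovery probability }|\langle b|v\rangle|^2\\ \hline
z_0&x_0&\ket0&1/10\\
z_0&x_1&\ket1&9/10\\
z_1&\mbox{either}&\ket+&2/10
\end{array}
\]
The right hand side of inequality 3 is therefore
\[
P(y_1,x_1|z_0)-P(X\neq Y|z_0)-P(y_1|z_1)
=\frac9{20}-\frac1{10}-\frac2{10}=\frac3{20}\,.
\]

The other cases are relabelings, as in \cite{JB}. The exchange
$G_0\leftrightarrow G_1$ switches $j$ in (\ref{second}). The joint exchange
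$D_0\leftrightarrow D_1$, $E_0\leftrightarrow E_1$, $n_0\leftrightarrow n_1$
switches $i$. The exchange $n_0\leftrightarrow n_1$ alone passes to the upper
bounds. Each of them preserves locality and leaves all probabilities (\ref{int})
equal to $1/2$. This proves (a).

\section{The other four inequalities hold in every model}

Both summands of (\ref{int}) are nonnegative, and the one with $k=l$ is the
observed probability (\ref{obs}). Hence
\begin{equation}\label{drop}
P(y_i|\Do x_l)\geq P(y_i,x_l|z_j)\qquad\mbox{for all }i,j,l\,.
\end{equation}
Now write
\[
ACE=P(y_1|\Do x_1)+P(y_0|\Do x_0)-1=1-P(y_0|\Do x_1)-P(y_1|\Do x_0)\,.
\]
Inserting (\ref{drop}) into the first expression gives (\ref{first}) for all
$j,j'$. Inserting it into the second gives the four upper bounds. This proves (b)
and completes the proof of the theorem.

The idea of this section is that of Robins and Manski \cite{Robins,Manski}; see
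\cite{Swanson} for a review. For non-signaling correlations, (\ref{drop}) appears
in \cite[eq.~(30)]{VH}. We only observe that it applies unchanged to the models of
\cite{JB}, where it replaces both operator calculations.

\section{No system of angle conditions required}

The following remarks are not needed for the theorem. They explain the choice of
$\ket b$ and relate the model to the earlier ones.

Neither the three final states nor the equation $ACE=0$ depend on the unit vector
$\ket b$. For $\ket b=\cos\theta\ket1-\sin\theta\ket0$ the last column of the table
reads $\sin^2\theta$, $\cos^2\theta$, $\frac12-\sin\theta\cos\theta$, and the
right hand side of inequality 3 becomes
\[
\sin\theta\cos\theta-\tfrac32\sin^2\theta\,.
\]
This shows why the inequality fails. Tilting $\ket b$ away from $\ket1$ changes
the recovery probability of the superposition $\ket+$ to first order in $\theta$,
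but those of $\ket0$ and $\ket1$ only to second order. So every small $\theta>0$
gives a violation. We took $\tan\theta=1/3$ to obtain round numbers.

The choice $\theta=\pi/8$ returns the probabilities of \cite{JB} and their exact
constant $(5/\sqrt2-3)/4$. Our model thus belongs to the same family as theirs,
and the simplification lies in the way it is derived and checked. Settings of the
second measurement that differ by a phase flip also occur in \cite{GMC,WZ} and in
the experiments \cite{Chaves,Agresti}. By letting the flip act on the state, we
are left with a single recovery test, and one whole arm of the trial collapses to
a single pure state. This removes the two-particle correlation formula and the
conditions linking four angles.

The two-drug variant in \cite{JB} can be read off in the same way. Let the first
drug do nothing at all, and let a second drug, given at random ($w=1$) or withheld
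($w=0$), apply $\sigma$. Given $z_j$ and $w$, the difference $P(X=Y)-P(X\neq Y)$
is
\[
C_{jw}=|\bra b\sigma^wH^j\ket1|^2-|\bra b\sigma^wH^j\ket0|^2\,.
\]
Hence $C_{00}=C_{01}=\cos2\theta$ and $C_{10}=-C_{11}=\sin2\theta$, so that
$C_{00}+C_{01}+C_{10}-C_{11}=2\sqrt2$ at $\theta=\pi/8$. This sum is at most $2$
if $X$ depends only on the advice and a classical variable $U$, and $Y$ only on $w$
and $U$, with $U$ independent of both random choices \cite{CHSH}. A classical
analyst who excludes a direct effect of the advice would therefore attribute an
influence to the first drug, although it has none.

\end{document}
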